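# The Worst-Case Price of Stubbornness in Data Publishing Is Linear

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Machanavajjhala, Gehrke and Götz proposed to grade adversaries by their *stubbornness*, the amount of outside evidence behind their beliefs. For Dirichlet priors they showed that a sufficiently large and diverse group protects its members against any given stubbornness. We determine the worst-case price of stubbornness for arbitrary priors over populations. Stubbornness is measured in bits, as divergence from the publisher's prior. Records are independent given the population, and the adversary may know her target's record but no other row.

On every finite domain, $O(\sigma m)$ input rows suffice to publish an $m$-row table that is about as accurate as $m$ real rows and is private against all adversaries of stubbornness $\sigma$. The constant depends only on the privacy parameter and a failure probability for the whole table. Our main result is a matching lower bound. On a specially constructed and very large domain, every mechanism whose $m$ output rows lie near the population exposes one of its $n$ input rows, with constant probability, to an adversary who knows $O(n/m)$ bits. Fingerprinting attacks use a number of bits that is quadratic in the size of the table. On domains of the same kind, a single bit of knowledge rules out a negligible failure probability. We make no claims of computational efficiency.

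## 1. INTRODUCTION

Differential privacy [5] protects against an adversary who may know the population exactly, and its cost grows with the length of the records [3]. Machanavajjhala, Gehrke and Götz [12] asked what a publisher gains if the adversary has seen only a finite amount of outside data. They modeled her by a Dirichlet prior of stubbornness $\sigma$, and one of their privacy conditions requires each published group to have size proportional to $\sigma$.

Dirichlet priors describe a narrow kind of adversary. After seeing one record, she does not consider similar records more likely than dissimilar ones. The treatment of correlations was left open in [12]. Behind it lies a more basic question. *If records and priors can be arbitrarily complex, how much data does it take to outweigh a given amount of outside knowledge?*

EXAMPLE 1. *A registry holds $n$ genomes from one community and wants to publish one representative genome. A real genome would expose its owner, so the registry publishes a synthetic one. An investigator holds Nadia's genome and wants to know whether Nadia is registered. The investigator has also learned $\sigma$ bits about the community that are missing from the registry's model. The registry does not know which bits these are. How large must $n$ be?*

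Fingerprinting attacks [3, 6, 18] trace a table of $n$ rows from knowledge of about $n^2$ attributes of the population. They show that $n$ may have to be about $\sqrt\sigma$. Differential privacy gives an upper bound that depends on the record length, however small $\sigma$ is. We show that the worst-case answer is $\Theta(\sigma)$.

**Contributions of This Paper.** Fix the privacy parameter and a failure probability of at most $1/4$.

- *Linear size suffices (Theorem 1).* For every finite domain and every prior, $O(\sigma m)$ rows suffice to publish $m$ accurate rows. One mechanism handles all adversaries of stubbornness $\sigma$.
- *Linear size is necessary in the worst case (Theorem 2).* We construct domains on which $\Omega(\sigma m)$ rows are needed. This holds for any prescribed distance between the published rows and the population, however generous.
- *One bit rules out negligible risk (Theorem 3).* For every $n$ there is a domain on which any mechanism that publishes a row near the population has exposure $\Omega(1/n^2)$. The adversary knows only one event, to which the publisher gives probability at least $1/2$.

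To our knowledge the attack is of a new kind. The adversary does not correlate the output with an estimate of the population. She takes one step from her target's record toward the published row, and uses a short checksum to test whether that step leaves the population. The domains on which this works come from finite groups without short cycles of cosets [14].

Section 2 gives the definitions. Sections 3 and 4 state the upper and lower bounds. Section 5 relates them to earlier privacy notions, and Sections 6 and 7 discuss related work and open problems. Complete proofs are in the appendix.

## 2. STUBBORNNESS AND PRIVACY

### 2.1 Adversaries And Their Knowledge

Records belong to a finite domain. A *population* $P$ is a distribution on records. The publisher has a prior $\pi$ over populations, and we make no assumption on its form. Logarithms are to base 2.

DEFINITION 1 (STUBBORNNESS). *An adversary is a prior $\pi'$ over populations. Her stubbornness is the Kullback–Leibler divergence $\mathrm{KL}(\pi'\Vert\pi)$, in bits.*

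An adversary who has learned that $P$ lies in an event $F$ has prior $\pi(\cdot\mid F)$ and stubbornness $\log(1/\pi(F))$. We count bits rather than outside records, because one sufficiently long record already enables a tracing attack [6].

### 2.2 The Privacy Definition

As in [12], privacy is evaluated under the adversary's own prior. Draw $P\sim\pi'$, and then draw $x_0,x_1,\dots,x_n$ independently from $P$. The mechanism reads $x_1,\dots,x_n$ and publishes $Y$. The *view* of individual $i$ is $V_i=(x_i,Y)$. Thus $V_0$ is the view of someone outside the table.

DEFINITION 2 ($(\epsilon,\beta)$-PRIVACY). *A mechanism is $(\epsilon,\beta)$-private against $\pi'$ if there are random variables $V_1^*,\dots,V_n^*$, jointly distributed with this experiment, such that*

1. *with probability at least $1-\beta$, we have $V_i=V_i^*$ for all $i\ge1$ simultaneously;*
2. *for every $i\ge1$ and every value $v$,*
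$$\frac{\Pr[V_0=v]}{1+\epsilon}\le\Pr[V_i^*=v]\le(1+\epsilon)\Pr[V_0=v].$$

Condition on $Y$ and on any non-sensitive attributes of the target. The posterior of every predicate, and of its negation, is then the same under $V_i^*$ and $V_0$ up to a factor $(1+\epsilon)^2$. This is the comparison of $p^{in}$ with $p^{out}$ in [12], for an adversary who knows no other rows.

The parameter $\beta$ bounds one failure event for the whole table. If that event occurs, many rows may be affected.

### 2.3 Exposure

Our lower bounds concern a weaker requirement, so they apply to several definitions at once. An *accusation rule* is a set $A$ of views, and individual $i$ is accused if $V_i\in A$.

DEFINITION 3 (EXPOSURE). *The $\epsilon$-exposure of a mechanism to $\pi'$ is*
$$\max_A\ \Big\{\Pr[V_i\in A\text{ for some }i\ge1]-(1+\epsilon)\,n\Pr[V_0\in A]\Big\}.$$

By a union bound, $(\epsilon,\beta)$-privacy implies exposure at most $\beta$. Likewise, the individual guarantee
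$$\Pr[V_i\in A]\le(1+\epsilon)\Pr[V_0\in A]+\delta\quad\text{for all }i\text{ and }A\tag{1}$$
implies exposure at most $n\delta$. Every $(\ln(1+\epsilon),\delta)$-differentially private mechanism satisfies (1).

## 3. PUBLISHING AGAINST STUBBORN ADVERSARIES

The mechanism is a variant of Rubin's synthetic data [16]. Given $\sigma$, $m$ and $\beta$, put $L=\lceil6\sigma/\beta\rceil$.

1. Draw $Lm$ rows of the table in random order, without replacement. Split them into blocks $Z_1,\dots,Z_L$ of $m$ rows.
2. With probability $\beta/2$, publish $Z_1$.
3. Otherwise choose $j$ uniformly from $\{1,\dots,L\}$. Draw $\tilde P$ from the posterior of $\pi$ given $Z_1,\dots,Z_j$, and publish $m$ independent rows from $\tilde P$.

The branch taken is not announced. Step 2 releases real rows, and we charge it in full to the failure probability. Its role is to ensure that an output resembling real data can also occur when the target is absent.

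For any family of queries $q$ from records to $[0,1]$, write $\|Y-P\|=\sup_q|q(Y)-q(P)|$, where $q$ of a table or population denotes its average.

THEOREM 1 (LINEAR SIZE SUFFICES). *Let $\sigma\ge1$, $\epsilon>0$, $0<\beta<1$ and*
$$n\ \ge\ Lm\cdot\max\{2,\ 8/(\epsilon\beta)\}.$$
*For every finite domain, every prior $\pi$, and every $\pi'$ of stubbornness at most $\sigma$:*

*(a) The mechanism is $(\epsilon,\beta)$-private against $\pi'$.*

*(b) Let $P\sim\pi'$, and let $Z$ consist of $m$ real rows from $P$. For every query family and every $\Delta>0$,*
$$\Pr[\|Y-P\|>3\Delta]\le\beta/2+7\Pr[\|Z-P\|>\Delta].$$

The size of the domain does not appear. At constant $\epsilon$ and $\beta$, counting queries of VC dimension $v\ge1$ can be published with error $\Delta$ from $O(\sigma v/\Delta^2)$ rows. The publisher need not know the queries in advance.

## 4. ATTACKS WITH LITTLE KNOWLEDGE

Now let the records be the vertices of a graph, with shortest-path distance $d$. We ask very little of the publication.

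DEFINITION 4 (COVERING). *A mechanism covers at radius $r$ if, when $P\sim\pi$, a fresh record $x_0$ is within distance $r$ of some published row with probability at least $1/2$.*

THEOREM 2 (A LINEAR ATTACK). *There is an absolute constant $C$ such that, for all integers $n\ge m\ge1$ and $r\ge2$ and all $\epsilon>0$, there are a finite graph and a prior $\pi$ with the following properties.*

*(a) Publishing $m$ real rows covers at radius 1. The mechanism of Theorem 1, given as many rows as it requires, covers at radius 2.*

*(b) Suppose a mechanism reads $n$ rows, publishes at most $m$ rows, and covers at radius $r$. Then its $\epsilon$-exposure exceeds $1/4$ for some adversary of stubbornness at most*
$$C\big(n/m+\log(2+\epsilon)\big).$$
*Her prior is $\pi$ conditioned on an event.*

The stubbornness does not depend on $r$. Together, the two theorems determine the worst-case price.

COROLLARY 1. *Fix $\epsilon>0$ and $0<\beta\le1/4$. For all sufficiently large $\sigma$, all $m\ge1$ and all $r\ge2$, there are a graph and a prior for which $\Theta(\sigma m)$ input rows are necessary and sufficient to publish at most $m$ rows that cover at radius $r$, with $(\epsilon,\beta)$-privacy against stubbornness $\sigma$. The constants depend only on $\epsilon$ and $\beta$.*

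*Proof.* Apply Theorem 2 with $n=\lfloor\sigma/(2C)\rfloor m$. Part (b) rules out $n$ rows. It also rules out fewer, since a mechanism can ignore rows. Part (a) and Theorem 1 give the upper bound. ■

Without a bound on the domain, the failure probability cannot be made negligible, even against an adversary who nearly shares the publisher's prior.

THEOREM 3 (A ONE-BIT ATTACK). *For all integers $n\ge1$ and $r\ge2$ and all $\epsilon>0$, there are a finite graph and a prior $\pi$ for which one real row covers at radius 1 and the following holds. For every mechanism that reads $n$ rows, publishes one row and covers at radius $r$, there is an event $F$ with $\pi(F)\ge1/2$ such that the $\epsilon$-exposure to $\pi(\cdot\mid F)$ is at least*
$$\frac1{4000(1+\epsilon)n^2}.$$
*In particular, guarantee (1) against all such adversaries requires $\delta\ge1/(4000(1+\epsilon)n^3)$.*

### 4.1 How the Attack Works

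Take $m=1$. The population is a large clique, which we call a *community*. Any $n$ of its records also belong to many other communities, so the publisher cannot tell which is the true one. The graph is finite, but it has no short induced cycles other than triangles.

Short paths from a published row $y$ enter the true community through a small set of records, the *gate*. A publisher who cannot identify the community can rarely put a record from outside the table into the gate.

Now take one step from a record toward $y$. From outside the gate, the step stays in the community. From the record of the community nearest to $y$, it leaves the community. The adversary therefore needs only a checksum for membership in the community that cannot be predicted from $n$ rows. Such a checksum takes $O(n)$ bits.

## 5. EMBEDDING PRIOR WORK

### 5.1 Dirichlet Adversaries

Let $\pi$ be the uniform Dirichlet prior on $k$ values. An adversary who updates it on $s$ outside records has stubbornness $s+k$ in the sense of [12]. Under $\pi$, all $\binom{s+k-1}{k-1}$ histograms of those records are equally likely. By Bayes' rule, her density with respect to $\pi$ is at most this number. Her stubbornness in our sense is therefore less than $s+k$, and Theorem 1 covers her whatever records she saw.

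### 5.2 Families of Priors

Pufferfish privacy [11] and coupled-worlds privacy [1] also specify adversaries by a family of priors. Given any $K$ priors over populations, let $\pi$ be their uniform mixture. Each then has stubbornness at most $\log K$. Under Definition 2, protecting against all of them costs a factor $O(\log K)$ in table size.

### 5.3 Differential Privacy

Publishing the means of $D$ binary attributes to constant accuracy with differential privacy takes about $\sqrt D$ rows [3]. The underlying attacks trace individuals [6], so a constant failure probability does not avoid this cost when stubbornness is unbounded. Against stubbornness $\sigma$, Theorem 1 needs only $O(\sigma\log D)$ rows.

## 6. RELATED WORK

Stubbornness, and the comparison of beliefs with and without the target, come from [12]. Dwork et al. [6] trace from a single reference record with about $n^2$ attributes. Haghifam, Smith and Ullman [8] ask how many reference records an attacker needs. For Gaussian means with unknown covariance, they show that she can need many more than the table contains. We measure knowledge in bits and take the worst case over domains and priors.

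The ingredients of Theorem 1 are standard. They are posterior predictive release [16], the chain-rule bound on Bayesian prediction [4], conditioning on a random number of samples [15], and amplification by sampling [10]. Comparing a release with a sample of other people's records follows Gehrke, Lui and Pass [7]. Menicucci et al. [13] study the privacy of posterior predictive release for nonparametric priors.

Finite groups without short coset cycles are due to Otto [14]. Lemma 1 is a version of his theorem, and we prove it by his method of amalgamated chains. Januszkiewicz and Świątkowski [9] constructed closely related complexes, and our arguments about shortest paths adapt standard facts on chordal graphs. The checksum in Theorem 2 uses the idea of linear secret sharing [17]. The test in Theorem 3 is one bit of a Bloom filter [2].

## 7. CONCLUSIONS

The proportionality between table size and stubbornness, which appears in [12] as a condition for Dirichlet priors, is the worst-case law for arbitrary priors at fixed $\epsilon$ and $\beta$.

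Several questions remain. Our construction bounds the size of the hard domains only by a tower of exponentials. We do not know whether a linear attack exists for attribute means, where fingerprinting gives a lower bound of about $\sqrt\sigma$. The optimal dependence on $\epsilon$ and $\beta$ is also open, as is the case of adversaries who know other rows of the table.

## APPENDIX

## A. PROOF OF THEOREM 1

Let $P\sim\pi'$, and let $Z_{L+1}$ be one more block of real rows. Let $\mu$ be the law of $(j,Z_{\le j},Y)$ in Step 3, and let $\nu$ be the law of $(j,Z_{\le j},Z_{j+1})$. They differ only in the last block, which $\mu$ draws from the predictive distribution of $\pi$ and $\nu$ from that of $\pi'$.

The laws of $(Z_1,\dots,Z_{L+1})$ under $\pi'$ and $\pi$ have divergence at most $\sigma$ bits. The chain rule therefore gives, in nats,
$$\sum_w\mu(w)\,\psi\!\left(\frac{\nu(w)}{\mu(w)}\right)=\mathrm{KL}(\nu\Vert\mu)\le\frac{\sigma\ln2}{L},\qquad\psi(u)=u\ln u-u+1.$$
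Call $w$ *bad* if $\mu(w)>3\nu(w)$. The function $\psi$ is nonnegative and exceeds $0.3$ on $[0,1/3]$. Hence $\mu(\text{bad})\le3\sigma/L\le\beta/2$.

**Privacy.** Say that the mechanism *fails* if it takes Step 2, or takes Step 3 with a bad outcome. This has probability at most $\beta$. If it fails and row $i$ was drawn in Step 1, let $V_i^*$ be an independent copy of $V_0$. Otherwise let $V_i^*=V_i$. The first condition of Definition 2 holds.

Let $o$ be the law of $V_0$, and let $\tau$ be the law of one real record together with $m$ further real rows. Step 2 gives $o\ge(\beta/2)\tau$. Put $s=Lm/n$.

With probability $1-s$, row $i$ is not drawn, and then $V_i^*$ has law $o$. Otherwise condition on its position, say in block $h$. There are three contributions to $\Pr[V_i^*=v]$.

- The mechanism fails. This contributes at most $o(v)$.
- It does not fail and $j<h$. Given $P$, row $i$ is independent of the rows used. This contributes at most $o(v)$.
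- It does not fail and $j\ge h$. Here $\mu\le3\nu$, and under $\nu$ the view has law $\tau$. This contributes at most $3\tau(v)\le(6/\beta)\,o(v)$.

Therefore
$$(1-s)\,o(v)\le\Pr[V_i^*=v]\le(1+8s/\beta)\,o(v).$$
The assumption on $n$ says $s\le\min\{1/2,\epsilon\beta/8\}$. This gives both $8s/\beta\le\epsilon$ and $1-s\ge1/(1+\epsilon)$.

**Accuracy.** Put $p=\Pr[\|Z-P\|>\Delta]$. If $\|Y-P\|>3\Delta$, then $\|Z_1-P\|>\Delta$ or $\|Y-Z_1\|>2\Delta$. The first event has probability $p$. The second occurs only in Step 3. Its $\nu$-probability is at most $2p$, so its $\mu$-probability is at most $\beta/2+6p$. ■

## B. BUILDING THE DOMAIN

### B.1 A Group Without Short Coset Cycles

LEMMA 1. *For every finite alphabet $E$ and every $N\ge4$, there is a finite group $G$ generated by the letters of $E$, each of order 2, with the following properties. Write $G_\alpha$ for the subgroup generated by $\alpha\subseteq E$, and call the sets $gG_\alpha$ cosets.*

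*(a) Deleting the letters outside $\alpha$ defines a homomorphism $\rho_\alpha:G\to G_\alpha$.*

*(b) $G_\alpha\cap G_\gamma=G_{\alpha\cap\gamma}$, and cosets that meet pairwise have a common element.*

*(c) There is no cyclic sequence of $\ell$ cosets, $4\le\ell\le N$, in which consecutive cosets meet and all other pairs are disjoint.*

*Proof.* We define a finite group $G(\lambda)$ generated by each $\lambda\subseteq E$, by induction on $|\lambda|$. For all $\gamma\subseteq\lambda$ we maintain two properties.

- (I1) A word over $\gamma$ is trivial in $G(\lambda)$ if and only if it is trivial in $G(\gamma)$.
- (I2) Deleting the letters outside $\gamma$ defines a homomorphism $G(\lambda)\to G(\gamma)$.

These imply an *intersection property*: in $G(\lambda)$, the subgroups generated by $\alpha$ and $\gamma$ meet in the subgroup generated by $\alpha\cap\gamma$. Indeed, write a common element as a word over $\gamma$ and delete the letters outside $\alpha$, which leaves the element unchanged.

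*Construction.* Let $G(\emptyset)$ be trivial and $G(\{e\})=\mathbb Z/2$. A *$\lambda$-set* is a finite set on which each letter of $\lambda$ acts as a permutation of order at most 2. For $\alpha\subsetneq\lambda$, an *$\alpha$-piece* in it is a subset invariant under the letters of $\alpha$, on which they act as they do on $G(\alpha)$ by right multiplication. A *$\lambda$-chain* is a $\lambda$-set $K_1\cup\dots\cup K_\ell$ with $1\le\ell\le N$, where $K_i$ is an $\alpha_i$-piece and $\alpha_i\subsetneq\lambda$, such that

- $K_i\cap K_{i+1}$ is a single orbit of the letters $\alpha_i\cap\alpha_{i+1}$;
- $K_i\cap K_j=\emptyset$ when $|i-j|\ge2$;
- a letter $e$ fixes every point that lies in no $K_i$ with $e\in\alpha_i$.

There are finitely many $\lambda$-chains up to isomorphism. For $|\lambda|\ge2$, let $G(\lambda)$ be the permutation group generated by the letters on their disjoint union. A word that is trivial in $G(\lambda)$ thus acts trivially on every $\lambda$-chain. This also holds when $|\lambda|=1$, since the letter then fixes every chain pointwise.

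*The induction step.* Let $\gamma\subsetneq\lambda$. The chain with the single piece $G(\gamma)$ gives (I2) and the "only if" half of (I1). For the other half, let $w$ be a word over $\gamma$ that is trivial in $G(\gamma)$, and let $O$ be a $\gamma$-orbit in a $\lambda$-chain. We show that $w$ fixes $O$ pointwise.

Call an $(\alpha_i\cap\gamma)$-orbit in $K_i$ a *cell* of $K_i$. By (I1) for $\alpha_i$, it is an $(\alpha_i\cap\gamma)$-piece. By the intersection property in $G(\alpha_i)$, its intersection with $K_{i+1}$ is empty or a single orbit of $\alpha_i\cap\alpha_{i+1}\cap\gamma$. So it meets at most one cell of $K_{i+1}$, and likewise at most one cell of $K_{i-1}$.

The orbit $O$ is a union of cells, connected through their intersections. It therefore consists of one cell from each piece in a consecutive run of pieces. If $\gamma\subseteq\alpha_i$ for one of these pieces, that cell is all of $O$ and is a copy of $G(\gamma)$. Otherwise the cells make $O$ a $\gamma$-chain. In both cases $w$ acts trivially.

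Now take $G=G(E)$. Part (a) and the first claim of (b) follow.

*Common elements.* Take three cosets that meet pairwise. After a translation the first two are $G_\alpha$ and $G_{\alpha'}$. Let the third, a coset of $G_\gamma$, contain $u\in G_\alpha$ and $v\in G_{\alpha'}$. Then $u^{-1}\rho_\alpha(v)=\rho_\alpha(u^{-1}v)\in G_\gamma$, so $\rho_\alpha(v)$ lies in all three. For more cosets, replace two of them by their intersection, which is again a coset, and use induction.

*Cycles.* Suppose $K_1,\dots,K_\ell$ violate (c), with $K_i$ a coset of $G_{\alpha_i}$. Each $\alpha_i$ is a proper subset of $E$, since $K_i$ is disjoint from some other coset. Take disjoint copies of the $K_i$. For $1\le i<\ell$, glue copy $i$ to copy $i+1$ along $K_i\cap K_{i+1}$, but do not glue copy $\ell$ to copy 1. No point lies in three copies, because $K_{i-1}\cap K_{i+1}=\emptyset$.

Let a letter $e$ act by right multiplication on the copies with $e\in\alpha_i$, and let it fix all other points. The result is an $E$-chain. Choose $p_i\in K_{i-1}\cap K_i$ and words $w_i$ over $\alpha_i$ with $p_iw_i=p_{i+1}$, indices modulo $\ell$. The word $w_1\cdots w_\ell$ is trivial in $G$. But it moves a point of copy 1 into the disjoint copy $\ell$, a contradiction. ■

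### B.2 Records, Communities and Tags

Given $t\ge1$, $r$ and $\epsilon$, put
$$R=r+2,\qquad M=\lceil64(1+\epsilon)t^2\rceil,\qquad k=t+1+\lceil\log_{32}M\rceil.$$
Take $M$ *colors*, and give each color $a$ a vector $\phi_a\in\mathbb F_{32}^k$. Call a set $B$ of $t$ colors *degenerate* if some $a\notin B$ has $\phi_a\in\mathrm{span}\{\phi_b:b\in B\}$. For independent uniform vectors, a given $B$ is degenerate with probability at most $M\cdot32^{t-k}\le1/32$. Fix vectors for which at most a $1/32$ fraction of the sets $B$ are degenerate.

Let $B^\perp$ be the space of vectors orthogonal to all $\phi_b$ with $b\in B$. Let $E$ consist of the pairs $(B,u)$ with $|B|=t$ and $u\in B^\perp$. Take $G$ from Lemma 1 with $N=2R+2$. Let $G_a$ be generated by the letters $(B,u)$ with $a\in B$.

By Lemma 1(a), an element of $G$ determines the parity of the number of occurrences of each letter. Since the field has characteristic 2, the map $(B,u)\mapsto u$ extends to a homomorphism $\theta:G\to\mathbb F_{32}^k$.

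- A *record* of color $a$ is a pair $(a,gG_a)$. Distinct records are *adjacent* if their cosets meet. Adjacent records have different colors.
- The *tag* of $(a,gG_a)$ is $\langle\phi_a,\theta(g)\rangle$. It is well defined because $\theta(G_a)$ is orthogonal to $\phi_a$.
- The *community* of $g\in G$ is the clique $C_g$ consisting of the $M$ records $(a,gG_a)$.

Lemma 1 gives three properties.

**(P1)** Every clique lies in a community. Any $t+1$ distinct records lie in $C_g$ for at most one $g$, because $t+1$ of the subgroups $G_a$ have no letter in common and so intersect trivially.

**(P2)** There is no induced cycle of length between 4 and $2R+2$. Consequently, if a record outside an induced path of at most $2R$ edges is adjacent to both of its ends, it is adjacent to the whole path.

**(P3)** Let $g$ be uniform, and condition on the records of $C_g$ whose colors lie in a set $B$ of size $t$. Then $g$ is uniform on a coset of the subgroup generated by the letters $(B,u)$, which $\theta$ maps onto $B^\perp$. So there are at least 32 equally likely communities. If $B$ is not degenerate, then $\langle\phi_a,\theta(g)\rangle$ is uniform in $\mathbb F_{32}$ for each $a\notin B$.

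### B.3 Gates

Fix a record $y$. For a record $x$ with $1\le d(x,y)\le R$, let $Q(x)$ be the set of neighbors of $x$ that are closer to $y$. Let $\mathrm{next}(x)$ be the first element of $Q(x)$ in a fixed ordering of the records.

The *gate* of a community $C$ is the set of $z\in C$ joined to $y$ by a path of at most $R$ edges with no other vertex in $C$. If $y\in C$, the gate is $\{y\}$. If $d(y,C)\le R$, every record of $C$ nearest to $y$ belongs to the gate.

LEMMA 2. *For every record $y$:*

*(a) Every gate has at most $t$ records.*

*(b) If $x\in C$ is outside the gate of $C$ and $d(x,y)\le R$, then $Q(x)$ is contained in the gate.*

*(c) Let $S$ be a clique of $t$ records. At most one community containing $S$ has a gate that is not contained in $S$.*

*(d) If $x$ and $x'$ are adjacent and $1\le d(x,y)=d(x',y)\le R$, then one of $Q(x)$ and $Q(x')$ contains the other.*

*Proof.* (a) We may assume $y\notin C$. Suppose $Z$ consists of $t+1$ gate records. Let $K$ be the union of their paths to $y$, with $Z$ removed. Then $K$ is disjoint from $C$, induces a connected graph of diameter at most $2R-2$, and contains a neighbor of each record of $Z$.

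Choose $u\in K$ with the most neighbors in $Z$, and suppose it is not adjacent to some $z\in Z$. Take a shortest path in $K$ from $u$ to the set of neighbors of $z$, ending at $u'$. Appending $z$ gives an induced path. Every neighbor of $u$ in $Z$ is adjacent to both ends, hence to $u'$ by (P2). So $u'$ has more neighbors in $Z$ than $u$ does, a contradiction.

Thus $Z\cup\{u\}$ is a clique. By (P1) it lies in $C$, contradicting $u\in K$.

(b) On any shortest path from $x$ to $y$, the last vertex in $C$ belongs to the gate. It is different from $x$ and adjacent to $x$, so it is the second vertex of the path.

(c) Let $C$ and $C'$ contain $S$, and let $z$ and $z'$ be records outside $S$ in their respective gates. Their paths to $y$ avoid $S$. So there is an induced path $z=z_0,\dots,z_\ell=z'$ that avoids $S$, with $\ell\le2R$. By (P2), every record of $S$ is adjacent to every $z_i$.

By (P1), each $S\cup\{z_i\}$ lies in exactly one community. Consecutive ones coincide, since $S\cup\{z_i,z_{i+1}\}$ is a clique. Hence $C=C'$.

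(d) Let $h=d(x,y)$, and suppose $u\in Q(x)\setminus Q(x')$ and $u'\in Q(x')\setminus Q(x)$. Then $h\ge2$. Take a shortest path from $u$ to $u'$ among those whose interior vertices are within distance $h-2$ of $y$. It has at most $2h-2$ edges, and its interior vertices are adjacent to neither $x$ nor $x'$. Together with $x$ and $x'$ it forms an induced cycle forbidden by (P2). ■

## C. THE ATTACKS

### C.1 Proof of Theorem 2

Put $t=\lceil32n/m\rceil$, and take $m$ disjoint copies of the graph of Appendix B.2. The prior $\pi$ chooses independent uniform elements $g_1,\dots,g_m\in G$. The population is uniform on the union of the communities $C_{g_c}$, one in each copy $c$.

**Part (a).** Let $c$ be the copy containing $x_0$. Whether the $m$ published rows are real or synthetic, one of them lies in copy $c$ with probability at least $1-1/e$. A real row in that copy is within distance 1 of $x_0$.

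In Step 3, the blocks $Z_{\le j}$ miss copy $c$ with probability at most $L^{-1}\sum_{j\ge1}e^{-j}<0.1$. If they contain a row of copy $c$, that row lies in the supports of both $P$ and $\tilde P$. Every synthetic row in copy $c$ is then within distance 2 of $x_0$. Finally, $1-1/e-0.1>1/2$.

**The adversaries.** Adversary $(c,\vartheta)$ has prior $\pi$ conditioned on $\theta(g_c)=\vartheta$. Her stubbornness is
$$\log|\theta(G)|\le5k=O\big(n/m+\log(2+\epsilon)\big).$$
She calls a record of color $a$ *valid* if its tag is $\langle\phi_a,\vartheta\rangle$. All records of the true community $C=C_{g_c}$ are valid.

She accuses a record $x$ of copy $c$ if, for some published row $y$ with $d(x,y)\le R$, one of the following holds.

1. $x=y$.
2. $\mathrm{next}(x)$ is not valid.
3. For some $z\in Q(x)\setminus\{y\}$, the record $\mathrm{next}(z)$ has the same color as $x$.

The third test catches a publisher who copies the color and tag of another row.

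We average over a uniform copy $c$ and a uniform $\vartheta\in\theta(G)$. In this averaged experiment, $P\sim\pi$ and $c$ is independent of the population, the table and the output.

**False accusations.** Fix one published row. By Lemma 2(b), a record of $C$ outside the gate can be accused only by the third test, with $z$ in the gate. Each such $z$ accuses at most one record of $C$, since $C$ has one record of each color. By Lemma 2(a), each published row therefore accuses at most $2t$ records of $C$.

The expected number of published rows in copy $c$ is at most 1. Hence
$$\mathbb E[\text{number of accused records of }C]\le2t.\tag{2}$$
The population is uniform on $mM$ records, so
$$(1+\epsilon)\,n\Pr[x_0\text{ is accused}]\le(1+\epsilon)\frac{2tn}{mM}\le\frac1{1024}.\tag{3}$$

**True accusations.** By Markov's inequality, more than $t$ rows of the table lie in copy $c$ with probability at most $1/32$. Otherwise, pad their set of colors with uniformly random new colors to obtain a set $B$ of size $t$. This set is uniformly distributed. Let $S$ be the records of $C$ with colors in $B$.

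Given $c$, the table, $S$ and $Y$, the element $g_c$ is distributed as in (P3). This is because the mechanism depends on $g_c$ only through records of $S$.

Since the mechanism covers at radius $r$, some published row is within distance $r$ of $C$ with probability at least $1/2$. Such a row is within distance $r+1$ of $S$. Let $y$ be the first published row within distance $r+1$ of $S$. It is determined by $S$ and $Y$, and every record of $S$ is within distance $R$ of it.

Choose $x\in S$ nearest to $y$. If $x\ne y$, use Lemma 2(d) to choose it so that $Q(x)\subseteq Q(x')$ for every other nearest $x'\in S$, and put $u=\mathrm{next}(x)$. Breaking ties by the fixed ordering makes $x$ and $u$ functions of $S$ and $Y$.

Each of the following events has probability at most $1/32$.

- *$B$ is degenerate.* This follows from the choice of the vectors.
- *The gate of $C$ is not contained in $S$.* This follows from Lemma 2(c) and (P3).
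- *$B$ is not degenerate, the color of $u$ is outside $B$, and $u$ is valid.* This follows from (P3).
- *Some padding record is accused.* Given the population, the table and $Y$, each record of $C$ outside the table is used for padding with probability at most $t/M$. By (2), the event has probability at most $2t^2/M\le1/32$.

So with probability at least $1/2-5/32$, the set $S$ and the row $y$ exist and none of these events occurs. We claim that a record of $S$ is then accused.

If $x=y$, the first test accuses $x$. If the color of $u$ is outside $B$, then $u$ is not valid, and the second test accuses $x$. Otherwise let $x'\in S$ have the color of $u$. The record $u$ is adjacent to every record of $S$ nearest to $y$, and adjacent records have different colors. So $x'$ is not nearest to $y$. Hence $x\in Q(x')$, and the third test accuses $x'$.

The accused record is not padding, so it is a row of the table. By (3), the average exposure is at least
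$$\frac12-\frac5{32}-\frac1{1024}>\frac14,$$
and some adversary $(c,\vartheta)$ attains it. ■

### C.2 Proof of Theorem 3

Use one copy of the graph with $t=n$. The population is uniform on $C=C_g$ for a uniform $g$, so one real row covers at radius 1. Let $y$ be the published row, and set $\mathrm{next}(y)=\star$, a new symbol that belongs to no community.

Say that $x\in C$ *leaves* if $d(x,y)\le R$ and $\mathrm{next}(x)\notin C$. By Lemma 2(a) and (b), at most $n$ records leave.

Pad the table to a set $S$ as above. With probability at least $1/2$ we have $d(y,C)\le r$. The gate lies in $S$ except with probability $1/32$, and it contains a padding record with probability at most $n^2/M\le1/64$. If $d(y,C)\le r$, any record of $C$ nearest to $y$ is in the gate and leaves. Therefore
$$\Pr[\text{some row of the table leaves}]\ge0.45.\tag{4}$$

Form a random set $H$ by including each record, and $\star$, independently with probability $p=1/(16M)$. Let $F_H$ be the event that the community avoids $H$. Call $H$ *light* if $\pi(F_H)\ge1/2$. The adversary $\pi(\cdot\mid F_H)$ accuses $x$ if $d(x,y)\le R$ and $\mathrm{next}(x)\in H$. On $F_H$, the only records of $C$ she can accuse are those that leave.

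Fix $C$ and some $u\notin C$. The event that $u\in H$ and $C\cap H=\emptyset$ has probability
$$\kappa=p(1-p)^M\ge\frac{15}{256M}.$$
We claim that, given this event, $H$ is light with probability at least $3/4$.

A fixed record of color $a$ lies in a uniformly random community with probability $1/[G:G_a]$. At least four letters $(B,\cdot)$ have $a\notin B$, and their parities show that $[G:G_a]\ge16$. The conditional expectation of $1-\pi(F_H)$ is thus at most $1/16+Mp=1/8$. Markov's inequality proves the claim.

For light $H$, let $e_H$ be the quantity inside the maximum of Definition 3 for this adversary and her rule. Multiplying by $\pi(F_H)$ turns probabilities under her prior into probabilities under $\pi$ jointly with $F_H$. Average over $H$. By (4) and the claim, the first term contributes at least $0.45\cdot\frac34\kappa$. Since $x_0$ leaves with probability at most $n/M$, the second term subtracts at most $(1+\epsilon)n\cdot\kappa n/M\le\kappa/64$. Hence
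$$\mathbb E_H\big[\mathbf 1\{H\text{ light}\}\,\pi(F_H)\,e_H\big]\ge0.32\,\kappa.$$
The weight in front of $e_H$ lies in $[0,1]$, so some light $H$ has $e_H\ge0.32\,\kappa$. Since $M\le65(1+\epsilon)n^2$, this is at least $1/(4000(1+\epsilon)n^2)$. ■
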